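# A one-page proof of the confidence bound for streaming kernel regression with adaptive regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel regression on a stream of adaptively chosen points, with sub-Gaussian noise and a regularization parameter tuned along the way. Durand, Maillard and Pineau bounded the error of this procedure at all points and all times simultaneously. We prove their theorem, with its constants, from two elementary facts: a Cauchy–Schwarz inequality for the regularized loss, used twice, and the convolution of two Gaussian densities on the real line. The proof involves no feature expansion, multivariate integral, determinant or limit in the dimension. We then recover their variance estimates and their empirical-Bernstein inequality, after correcting one factor in the lower variance estimate.

## 1. Introduction

Sequential methods such as kernelized bandit algorithms use a confidence envelope around a regression estimate to choose where to sample. The envelope must therefore remain valid when the sampling points depend on past noise. When the noise level is unknown, one would also like the regularization parameter to depend on the data. The main theorem of Durand, Maillard and Pineau (2017, Theorem 2.2), hereafter DMP, provides such an envelope. Their variance estimates and regret bounds are built on it and on its proof.

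The usual proofs of bounds of this kind average a supermartingale over a Gaussian law on functions, or on vectors of function values. One has to make sense of this average, compute it, and convert the resulting quadratic form and determinant into a statement about a single point. Yet the final bound only involves predictions and predictive variances, which are real numbers. Our aim is a proof that works with these numbers directly.

The idea is to follow the minimum of the regularized loss. A function whose loss is nearly minimal must be close to the estimate at every point. Applied at the next observation point, this fact shows that the minimum grows by a weighted squared prediction error, which a scalar supermartingale compares with the squared noise. Applied to the target function, the same fact gives the envelope. Tuning costs nothing, because the minimum increases with the regularization.

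Section 2 states the envelope (Theorem 2.1) and deduces the theorem of DMP (Corollary 2.1). Section 3 treats unknown variance (Theorem 3.1 and Corollary 3.1). Section 4 compares the argument with earlier ones and credits its ingredients. The whole proof of the main theorem is Appendix A. Appendix B is needed only for Section 3.

## 2. Kernel streaming regression with tuned regularization

Let $k$ be a measurable, symmetric, positive semi-definite kernel on a space $\mathcal X$, with RKHS $\mathcal K$. At each time $t\ge1$ a learner selects $x_t\in\mathcal X$ and observes
$$y_t=f_\star(x_t)+\xi_t,$$
where $f_\star\in\mathcal K$ is fixed. We work in the *sub-Gaussian streaming predictable model* of DMP. For some filtration $(\mathcal H_t)_{t\ge0}$, the point $x_t$ is $\mathcal H_{t-1}$-measurable, $y_t$ is $\mathcal H_t$-measurable, and for some constant $\sigma\ge0$,
$$\mathbb E\big[e^{u\xi_t}\mid\mathcal H_{t-1}\big]\le e^{u^2\sigma^2/2}\qquad\text{for all }u\in\mathbb R. \tag{1}$$

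Write $Y_t=(y_s)_{s\le t}$, $k_t(x)=(k(x,x_s))_{s\le t}$ and $\mathbf K_t=(k(x_s,x_{s'}))_{s,s'\le t}$. For $\lambda>0$, the posterior mean and kernel are
$$
\begin{aligned}
f_{\lambda,t}(x)&=k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}Y_t,\\
k_{\lambda,t}(x,x')&=k(x,x')-k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}k_t(x'),
\end{aligned}
$$
with $f_{\lambda,0}=0$ and $k_{\lambda,0}=k$. We also use the normalized variance, the information gain and a confidence term:
$$
v_{\lambda,t}(x)=\frac{k_{\lambda,t}(x,x)}{\lambda},\qquad
\gamma_t(\lambda)=\frac12\sum_{s=1}^t\ln\big(1+v_{\lambda,s-1}(x_s)\big),\qquad
D_{\lambda,t}(\delta)=2\ln\frac1\delta+2\gamma_t(\lambda).
$$

**Theorem 2.1 (Kernel least-squares, uniformly in the regularization).** *In the sub-Gaussian streaming predictable model, fix $\lambda_\star>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, for all $t\ge0$, $x\in\mathcal X$ and $\lambda\ge\lambda_\star$,*
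$$\big(f_\star(x)-f_{\lambda,t}(x)\big)^2\le v_{\lambda,t}(x)\Big[\lambda\|f_\star\|_{\mathcal K}^2+\sigma^2D_{\lambda_\star,t}(\delta)\Big].$$

See Appendix A for the proof. Taking $\lambda=\lambda_{t+1}$ and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives the theorem of DMP.

**Corollary 2.1 (Online tuning; DMP, Theorem 2.2).** *Let $(\lambda_t)_{t\ge1}$ be a predictable sequence with $\lambda_t\ge\lambda_\star$ for a constant $\lambda_\star>0$. With probability at least $1-\delta$, for all $t\ge0$ and $x\in\mathcal X$,*
$$|f_\star(x)-f_{\lambda_{t+1},t}(x)|\le\sqrt{\frac{k_{\lambda_{t+1},t}(x,x)}{\lambda_{t+1}}}\Big[\sqrt{\lambda_{t+1}}\,\|f_\star\|_{\mathcal K}+\sigma\sqrt{2\ln(1/\delta)+2\gamma_t(\lambda_\star)}\Big].$$

**Remark 2.1.** A constant sequence gives Theorem 2.1 of DMP. The degenerate value $\delta=0$, which they allow, follows by letting $\delta\downarrow0$.

**Remark 2.2.** DMP assume that $\mathcal X$ is compact and $k$ is continuous. Neither assumption is used here, and neither is the predictability of $(\lambda_t)$.

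## 3. Variance estimation

We now turn to the case where $\sigma>0$ is unknown. Following DMP, we add to (1) the second-order condition
$$\mathbb E\big[e^{u\xi_t^2}\mid\mathcal H_{t-1}\big]\le(1-2u\sigma^2)^{-1/2}\qquad\text{for all }u<1/(2\sigma^2), \tag{2}$$
and we suppose that a positive constant $C\ge\|f_\star\|_{\mathcal K}$ is given. For $t\ge2$ and $\lambda,\lambda'>0$, set
$$
\hat\sigma_{\lambda,t}^2=\frac1t\sum_{s=1}^t\big(y_s-f_{\lambda,t}(x_s)\big)^2,\qquad
C_t=\ln\frac e\delta\,\Big[1+\frac{\ln(\pi^2\ln(t)/6)}{\ln(1/\delta)}\Big],
$$
$$
\varepsilon=\sqrt{\frac{C_t}t}+\sqrt{\frac{C_t+2D_{\lambda',t}(\delta)}t},\qquad
\eta=\frac{C\sqrt{\lambda D_{\lambda',t}(\delta)}}{2t},\qquad
\rho=\min\Big\{\frac14,\frac{\|\mathbf K_t\|_{\rm op}}{\lambda+\|\mathbf K_t\|_{\rm op}}\Big\},
$$
and $\alpha=\max\{1-\varepsilon,0\}$. The quantity $C_t$ is that of DMP, and is undefined for $t<2$.

**Theorem 3.1 (Two-sided variance estimate).** *Assume (1) and (2), and fix $\lambda_\star>0$ and $\delta\in(0,1/3)$. In case 1 a constant $\sigma_+\ge\sigma$ is available, and in case 2 it is not. Define*
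$$
\sigma_{+,t}(\lambda,\lambda')=\begin{cases}\hat\sigma_{\lambda,t}+\sigma_+\varepsilon+2\sqrt{\sigma_+\eta}&\text{(case 1)}\\ \alpha^{-2}\big(\sqrt{\alpha\hat\sigma_{\lambda,t}+\eta}+\sqrt\eta\big)^2&\text{(case 2; }+\infty\text{ if }\alpha=0),\end{cases}
$$
$$
\sigma_{-,t}(\lambda)=\begin{cases}\hat\sigma_{\lambda,t}-C\sqrt{\lambda\rho/t}-\sigma_+\sqrt{2C_t/t}&\text{(case 1)}\\ \big(\hat\sigma_{\lambda,t}-C\sqrt{\lambda\rho/t}\big)\big/\big(1+\sqrt{2C_t/t}\big)&\text{(case 2)}.\end{cases}
$$
*With probability at least $1-3\delta$, for all $t\ge2$ and all $0<\lambda'\le\lambda_\star\le\lambda$,*
$$\sigma_{-,t}(\lambda)\le\sigma\le\sigma_{+,t}(\lambda,\lambda').$$

See Appendix B for the proof.

**Remark 3.1.** For $C=\|f_\star\|_{\mathcal K}$ and $\lambda'=\lambda_\star$, the upper estimates are those of Theorem 3.1 of DMP. In place of $\rho$, the lower estimates in their 2017 text have
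$$\rho'=1-\frac1{\max_{s\le t}\big(1+v_{\lambda,s-1}(x_s)\big)}.$$
If $k(x_1,x_1)\ge\lambda/3$, then $\rho\le1/4\le\rho'$, so our lower estimates imply theirs.

**Remark 3.2.** In general the statement with $\rho'$ is false. Let $\mathcal X$ be a single point, $k\equiv1$, $f_\star\equiv1$ and $\lambda=t=99$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma_+=\sigma$. Then $\rho'=1/100$. As $\sigma\to0$, $\hat\sigma_{\lambda,t}\to1/2$ in probability. The lower estimate built with $\rho'$ thus tends to $2/5$ in case 1 and to a positive constant in case 2, so it exceeds $\sigma$ with probability tending to one.

These estimates can be fed back into the regularization. Given $0<\sigma_-\le\sigma\le\sigma_+$, put $\sigma_{\pm,t}=\sigma_\pm$ for $t\le1$. Write $\lambda_t=\sigma_{+,t}^2/C^2$ and $\lambda_{-,t}=\sigma_{-,t}^2/C^2$, and for $t\ge2$ define in turn
$$
\sigma_{-,t}=\max\{\sigma_{-,t}(\lambda_{t-1}),\sigma_{-,t-1}\},\qquad
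\sigma_{+,t}=\min\{\sigma_{+,t}(\lambda_{t-1},\lambda_{-,t}),\sigma_{+,t-1}\}.
$$

**Corollary 3.1 (Empirical-Bernstein envelope; compare DMP, Corollary 3.1).** *With probability at least $1-4\delta$, for all $t\ge0$ and $x\in\mathcal X$,*
$$|f_\star(x)-f_{\lambda_t,t}(x)|\le\sigma_{+,t}\sqrt{v_{\lambda_t,t}(x)\big(1+D_{\lambda_{-,t},t}(\delta)\big)}.$$

## 4. Discussion and related works

**Earlier proofs.** In finite dimension, the bound with fixed regularization is due to Abbasi-Yadkori, Pál and Szepesvári (2011), who use the method of mixtures (de la Peña, Lai and Shao, 2009). Abbasi-Yadkori (2012) extends it through Gaussian measures on Hilbert spaces, and Chowdhury and Gopalan (2017) mix over a Gaussian process. DMP truncate a Mercer expansion and let the dimension grow. The simplified derivation of Whitehouse, Wu and Ramdas (2023) also truncates, applies the finite-dimensional theorem, and passes to the limit.

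**Closest work.** The most direct earlier proof we know in the kernel setting is that of Flynn and Reeb (2025). Theorem 2.1, including its smaller radius, follows from their analytic confidence bound, so we claim only the proof. The two arguments compare as follows.

| Step | Flynn and Reeb | Appendix A |
|---|---|---|
| Supermartingale | Adaptive mixture over a consistent family of laws $\mathcal N(0,c\mathbf K_t)$ | Product of scalar factors |
| Its evaluation | Gaussian integral in dimension $t$ | Gaussian convolution on $\mathbb R$, and Lemma A.1 |
| Bound at a point | Ellipsoid in the RKHS, then a Lagrangian dual | Lemma A.1 again |
| Information gain | A log-determinant, to be identified with $\gamma_t$ | Appears as the sum defining $\gamma_t$ |

Kirschner, Krause, Meziu and Mutný (2025) obtain the same radius in $\mathbb R^d$ from the ratio of Gaussian prior and posterior densities, and remark that it carries over to kernels. They also show that mixing over a prior is equivalent to mixing step by step over the posteriors. Lemma A.2 is one step of such a sequential mixture, and the resulting supermartingale is that of Flynn and Reeb in product form. Our proof never needs this identification.

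**Origin of the ingredients.** Lemma A.1 is a regularized form of the classical hypercircle inequality (Golomb and Weinberger, 1959). Inequality (3) below is in fact an equality, the ridge regression identity of Zhdanov and Vovk (2009) and Zhdanov and Kalnishkan (2011). What shortens the proof is that only one direction of this identity is needed, and that this direction follows in two lines from Lemma A.1, which the conclusion requires anyway.

Following the error one observation at a time goes back to Dani, Hayes and Kakade (2008) and Srinivas, Krause, Kakade and Seeger (2010), who assume bounded noise and lose logarithmic factors. Deriving confidence sets from online prediction losses is the idea of Abbasi-Yadkori, Pál and Szepesvári (2012). Recent developments include Clerico, Flynn, Kotłowski and Neu (2025) and Chen, Qian, Rakhlin and Zhivotovskiy (2026). Janz (2026) uses a one-step argument for a different inequality, of Bennett type, with bounded increments.

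**Variance estimates.** Appendix B keeps the plan of DMP, which combines a self-normalized bound with a bound on $\sum_s\xi_s^2$. They quote the latter from Maillard (2016). We prove the version we need by standard geometric peeling.

## 5. Conclusion

The confidence envelope for tuned kernel regression follows from one deterministic inequality for the regularized loss and one scalar supermartingale (Theorem 2.1). The good event does not depend on the choice of $\lambda\ge\lambda_\star$, so estimates of the noise level (Theorem 3.1) can be plugged in by a plain induction (Corollary 3.1). In the main proof, the law of the noise enters only through Lemma A.2. Analogues of that lemma would be a natural way to treat other tail conditions.

## Appendix A. Loss comparison for tuned kernel regression

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale $(M_t)$ with $M_0=1$ satisfies $\mathbb P(\exists t:M_t\ge1/\delta)\le\delta$. For $g\in\mathcal K$, let
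$$L_{\lambda,t}(g)=\lambda\|g\|_{\mathcal K}^2+\sum_{s=1}^t\big(y_s-g(x_s)\big)^2,\qquad m_{\lambda,t}=\inf_{g\in\mathcal K}L_{\lambda,t}(g).$$
By definition, $m_{\lambda,0}=0$ and $m_{\lambda,t}$ is nondecreasing in $\lambda$.

**Lemma A.1 (From excess loss to pointwise error).** *For all $\lambda>0$, $t\ge0$, $x\in\mathcal X$ and $g\in\mathcal K$, we have $v_{\lambda,t}(x)\ge0$ and*
$$\big(g(x)-f_{\lambda,t}(x)\big)^2\le v_{\lambda,t}(x)\,\big(L_{\lambda,t}(g)-m_{\lambda,t}\big).$$

**Proof.** Equip $\mathcal K$ with the inner product $[g,h]=\lambda\langle g,h\rangle_{\mathcal K}+\sum_{s\le t}g(x_s)h(x_s)$, and write $\mathbf g=(g(x_s))_{s\le t}$. For $a\in\mathbb R^t$, the reproducing property gives
$$[g,k_t(\cdot)^\top a]=\mathbf g^\top(\mathbf K_t+\lambda I)a,\qquad[g,k(x,\cdot)]=\lambda g(x)+\mathbf g^\top k_t(x).$$
Hence $f=f_{\lambda,t}$ and $h=k_{\lambda,t}(x,\cdot)/\lambda$ satisfy, for every $g$,
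$$[g,f]=\mathbf g^\top Y_t,\qquad[g,h]=g(x).$$
By the first identity, $L_{\lambda,t}(g)=[g,g]-2[g,f]+\|Y_t\|^2$, so $L_{\lambda,t}(g)-m_{\lambda,t}=[g-f,g-f]$. By the second, $g(x)-f(x)=[g-f,h]$ and $v_{\lambda,t}(x)=h(x)=[h,h]$. The claim is now the Cauchy–Schwarz inequality. ∎

**Lemma A.2 (Scalar noise control).** *Let $\sigma>0$, and suppose $\mathbb E e^{u\xi}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$. Then for all $b\in\mathbb R$ and $v\ge0$,*
$$\mathbb E\bigg[\frac1{\sqrt{1+v}}\exp\bigg(\frac{\xi^2}{2\sigma^2}-\frac{(\xi-b)^2}{2\sigma^2(1+v)}\bigg)\bigg]\le1.$$

**Proof.** Let $U\sim\mathcal N(b,\sigma^2v)$ be independent of $\xi$. Since $\mathcal N(b,\sigma^2v)*\mathcal N(0,\sigma^2)=\mathcal N(b,\sigma^2(1+v))$, comparing densities at $\xi$ shows that the expression in brackets equals
$$\mathbb E_U\exp\Big(\frac{\xi^2-(\xi-U)^2}{2\sigma^2}\Big)=\mathbb E_U\exp\Big(\frac{U\xi}{\sigma^2}-\frac{U^2}{2\sigma^2}\Big).$$
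Integrate over $\xi$ first, using the hypothesis with $u=U/\sigma^2$. ∎

**Proof of Theorem 2.1.** Write $L_t,m_t,f_t$ for the quantities with parameter $\lambda_\star$. Set $v_t=v_{\lambda_\star,t-1}(x_t)$ and $e_t=y_t-f_{t-1}(x_t)$.

*Growth of the minimal loss.* For any $g\in\mathcal K$, Lemma A.1 at time $t-1$ and point $x_t$, followed by Cauchy–Schwarz in $\mathbb R^2$, gives
$$|e_t|\le|y_t-g(x_t)|+\sqrt{v_t}\sqrt{L_{t-1}(g)-m_{t-1}}\le\sqrt{1+v_t}\,\sqrt{L_t(g)-m_{t-1}}.$$
Taking the infimum over $g$ yields $m_t-m_{t-1}\ge e_t^2/(1+v_t)$. Thus, for all $\lambda\ge\lambda_\star$,
$$m_{\lambda,t}\ge m_t\ge\sum_{s=1}^t\frac{e_s^2}{1+v_s}. \tag{3}$$

*Concentration.* Suppose $\sigma>0$. We have $e_t=\xi_t-b_t$ with $b_t=f_{t-1}(x_t)-f_\star(x_t)$, and both $b_t$ and $v_t$ are $\mathcal H_{t-1}$-measurable. Lemma A.2, applied to the conditional law of $\xi_t$ given $\mathcal H_{t-1}$, shows that
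$$M_t=\prod_{s=1}^t\frac1{\sqrt{1+v_s}}\exp\bigg(\frac{\xi_s^2}{2\sigma^2}-\frac{e_s^2}{2\sigma^2(1+v_s)}\bigg)$$
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$. On this event, taking logarithms and using (3),
$$\sum_{s=1}^t\xi_s^2-m_{\lambda,t}\le\sigma^2D_{\lambda_\star,t}(\delta)\qquad\text{for all }t\ge0,\ \lambda\ge\lambda_\star. \tag{4}$$
If $\sigma=0$, the noise vanishes almost surely and (4) holds because $m_{\lambda,t}\ge0$.

*Final bound.* Apply Lemma A.1 to $g=f_\star$. Since $L_{\lambda,t}(f_\star)=\lambda\|f_\star\|_{\mathcal K}^2+\sum_{s\le t}\xi_s^2$, inequality (4) gives the theorem. ∎

## Appendix B. Variance estimation

We first compare the residuals with the noise vector $E_t=(\xi_s)_{s\le t}$. The norm of $E_t$ is controlled by Lemma B.1 at the end of this section.

**Proof of Theorem 3.1.** In the notation of Lemma A.1, $v_{\lambda,t}(x)=\sup\{g(x)^2:[g,g]\le1\}$, which is nonincreasing in $\lambda$. So is $\gamma_t(\lambda)$, and therefore $D:=D_{\lambda',t}(\delta)\ge D_{\lambda_\star,t}(\delta)$.

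Let $E=E_t$, $F=(f_\star(x_s))_{s\le t}$ and $A=\lambda(\mathbf K_t+\lambda I)^{-1}$. Then $0\preceq A\preceq I$ and $A\mathbf K_t=\lambda(I-A)$. The vector of fitted values is $(I-A)Y_t$, so
$$\sqrt t\,\hat\sigma_{\lambda,t}=\|AF+AE\|,\qquad\|Y_t\|^2-m_{\lambda,t}=[f_{\lambda,t},f_{\lambda,t}]=Y_t^\top(I-A)Y_t.$$

The data $(x_s,\xi_s)$ follow the model of Section 2 with target function $0$. Apply (4) to these data, and intersect with the event of Lemma B.1. With probability at least $1-3\delta$, for all $t\ge2$ and $\lambda\ge\lambda_\star$,
$$E^\top(I-A)E\le\sigma^2D,\qquad\sqrt t-\tfrac32\sqrt{C_t}\le\|E\|/\sigma\le\sqrt t+\sqrt{2C_t}. \tag{5}$$
Moreover, for every $w\in\mathbb R^t$,
$$|F^\top w|=|\langle f_\star,k_t(\cdot)^\top w\rangle_{\mathcal K}|\le C\sqrt{w^\top\mathbf K_tw}. \tag{6}$$

*Lower estimate.* We have $A\mathbf K_tA=\lambda A(I-A)\preceq\lambda\rho I$. So (6) with $w=A^2F$ gives $\|AF\|\le C\sqrt{\lambda\rho}$. Together with $\|AE\|\le\|E\|$ and (5), this yields
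$$\hat\sigma_{\lambda,t}\le\sigma\big(1+\sqrt{2C_t/t}\big)+C\sqrt{\lambda\rho/t},$$
which implies $\sigma_{-,t}(\lambda)\le\sigma$ in both cases.

*Upper estimate.* We have $A^2\mathbf K_tA^2\preceq\lambda(I-A)$. So (6) with $w=A^2E$, together with (5), gives
$$|(AF)^\top AE|\le C\sigma\sqrt{\lambda D}=2t\sigma\eta.$$
Hence $t\hat\sigma_{\lambda,t}^2\ge\|AE\|^2-4t\sigma\eta$. Next, $(I-A)^2\preceq I-A$ and (5) give
$$\|AE\|\ge\|E\|-\sigma\sqrt D\ge\sigma\big(\sqrt t-\tfrac32\sqrt{C_t}-\sqrt D\big)\ge\sigma\sqrt t\,(1-\varepsilon),$$
where the last step uses $\frac12\sqrt{C_t}+\sqrt D\le\sqrt{C_t+2D}$. It follows that
$$\sigma(1-\varepsilon)\le\hat\sigma_{\lambda,t}+2\sqrt{\sigma\eta}.$$
Case 1 follows from $\sigma\le\sigma_+$. Case 2 follows by solving this quadratic inequality in $\sqrt\sigma$. ∎

**Proof of Corollary 3.1.** Take $\lambda_\star=\sigma^2/C^2$ and intersect the events of Theorems 2.1 and 3.1. We claim that $\sigma_{-,t}\le\sigma\le\sigma_{+,t}$ for all $t$. This holds for $t\le1$. If it holds at time $t-1$, then $\lambda_{t-1}\ge\lambda_\star$, so $\sigma_{-,t}\le\sigma$. Thus $\lambda_{-,t}\le\lambda_\star$, and so $\sigma_{+,t}\ge\sigma$.

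Now apply Theorem 2.1 with $\lambda=\lambda_t$, using $\lambda_t\|f_\star\|_{\mathcal K}^2\le\sigma_{+,t}^2$ and $\sigma^2D_{\lambda_\star,t}(\delta)\le\sigma_{+,t}^2D_{\lambda_{-,t},t}(\delta)$. ∎

**Lemma B.1 (Norm of the noise).** *Assume (2) and $\delta\in(0,1/3)$. With probability at least $1-2\delta$, for all $t\ge2$,*
$$\sqrt t-\tfrac32\sqrt{C_t}\le\|E_t\|/\sigma\le\sqrt t+\sqrt{2C_t}.$$

**Proof.** Let $S_t=\|E_t\|^2/\sigma^2$. By (2), $(1+a)^{t/2}e^{-aS_t/2}$ is a supermartingale for each $a>-1$. So for each $\ell>0$, with probability at least $1-e^{-\ell}$,
$$t\ln(1+a)-aS_t\le2\ell\qquad\text{for all }t. \tag{7}$$
For $j\ge1$, put $\ell_j=\ln(3j^{3/2}/\delta)$ and $\theta_j=(\ell_j/2^{j+1/2})^{1/2}$. We use (7) at level $\ell_j$ with $1+a=1/(1+2\theta_j)$ and, if $\theta_j<1$, also with $1+a=(1+\theta_j)/(1-\theta_j)$. Since $\sum_jj^{-3/2}\le3$, all these inequalities hold together with probability at least $1-2\delta$.

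Fix $t\in[2^j,2^{j+1})$ and drop the index $j$ from $\ell_j$ and $\theta_j$. Since $\pi^2\ln(t)/6>1$ and $e\pi^2\ln(2)/6>3$,
$$C_t\ge\ln\frac{e\pi^2\ln t}{6\delta}\ge\ln\frac{3j}\delta>2,\qquad\text{so}\qquad\ell\le C_t+\tfrac12\ln j\le\tfrac32C_t.$$
Also $\theta t+\ell/\theta\le\kappa\sqrt{\ell t}$, where $\kappa=2^{1/4}+2^{-1/4}$ satisfies $\kappa\sqrt{3/2}<5/2$.

*Upper bound.* Use the first choice of $a$ and the inequality $(1+2\theta)\ln(1+2\theta)\le2\theta+2\theta^2$ to get
$$S_t\le t+2\ell+\theta t+\ell/\theta\le t+2C_t+\ln j+\tfrac52\sqrt{C_tt}.$$
For every integer $j\ge1$ we have $(\ln j)^2\le2^j/5$, and $2^j/5\le C_tt/10$. As $5/2+10^{-1/2}<2\sqrt2$, we obtain $S_t\le(\sqrt t+\sqrt{2C_t})^2$.

*Lower bound.* We may assume $t>\frac94C_t$, since otherwise there is nothing to prove. Then $\ell\le\frac32C_t<\frac23t<2^{j+1/2}$, so $\theta<1$. Use the second choice of $a$ and the inequality $\ln\frac{1+\theta}{1-\theta}\ge2\theta$ to get
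$$S_t\ge(1-\theta)(t-\ell/\theta)\ge t+\ell-\kappa\sqrt{\ell t}.$$
The right-hand side decreases in $\ell$ on $[0,t]$, so
$$S_t\ge t+\tfrac32C_t-\tfrac52\sqrt{C_tt}=\big(\sqrt t-\sqrt{C_t}\big)\big(\sqrt t-\tfrac32\sqrt{C_t}\big)\ge\big(\sqrt t-\tfrac32\sqrt{C_t}\big)^2.\qquad∎$$

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.
- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. *COLT*, 2026. arXiv:2605.01628.
- S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017. arXiv:1704.00445.
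- E. Clerico, H. Flynn, W. Kotłowski and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- V. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes.* Springer, 2009.
- A. Durand, O.-A. Maillard and J. Pineau. Streaming kernel regression with provably adaptive mean, variance, and regularization. arXiv:1708.00768, 2017. Journal version: *JMLR* 19(17):1–34, 2018. All numbering and comments above refer to the 2017 text.
- H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. *AISTATS*, 2025. arXiv:2403.12732.
- M. Golomb and H. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, University of Wisconsin Press, 1959.
- D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.
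- J. Kirschner, A. Krause, M. Meziu and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.
- O.-A. Maillard. Self-normalization techniques for streaming confident regression. Preprint, 2016.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.
- J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023. arXiv:2307.07539.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.
- F. Zhdanov and V. Vovk. Competing with Gaussian linear experts. arXiv:0910.4683, 2009.
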